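# Total Age of Information on Gaussian Channels: How Much Can NOMA Gain Over OMA?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maatouk, Assaad and Ephremides showed that the higher spectral efficiency of Non-Orthogonal Multiple Access (NOMA) need not give a lower Age of Information (AoI) than Orthogonal Multiple Access (OMA). We determine how large the advantage of NOMA can be when both schemes are optimally scheduled. We consider the unweighted total average age on single-antenna Gaussian channels with fixed signal-to-noise ratios (SNRs), Poisson arrivals and exponential packet lengths, and we model OMA by the time-sharing rate region. On a downlink with at most $N$ users, at most $K$ of them superposed at a time, the largest factor by which NOMA can reduce the age is $K(1-N^{-2/K})+O(1)$. For $K=N$ this is $2\ln N+O(1)$, although the spectral efficiency factor can approach $N$. Under an SNR cap we find the exact supremum over all network sizes, which is about $1.74$ at $30$ dB. On an uplink with individual peak powers and SNRs at least a fixed $\gamma_0>0$, the largest factor is $\max\{2,1/\ln(1+\gamma_0)\}\ln N+O(\ln\ln N)$.

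## I. Introduction

The AoI, introduced in [1], measures how old a monitor's knowledge of a source is. When several sources share a channel, their ages depend on the schedule and on the multiple access scheme. For OMA, Kadota et al. [2] gave a lower bound valid for all schedules, along with policies that come within a constant factor of it.

The comparison with NOMA was started by Maatouk, Assaad and Ephremides [3]. They computed the total average age of two users under one NOMA policy and one OMA policy. The benefit of superposition enters their comparison as a spectral efficiency factor $\alpha\in[1,2]$. In their example, OMA has the lower age at $\alpha=1.2$, and NOMA wins for larger $\alpha$.

Later work considered more users and better policies. Wang et al. [4] found the optimal rule for switching between NOMA and OMA with two users. Their simulations for larger networks show gains that increase with the number of users and the SNR. Power control under both schemes was studied in [5]. Ding, Schober and Poor analyzed specific uplink protocols [6], [7], and obtained a reduction of more than 40% in grant-free access. For version age, randomized NOMA policies were optimized and compared numerically with time division in [8], [9]. These works use slotted models, which differ from the continuous-time model of [3] that we follow. For data rates, the advantage of broadcast coding over time division has been bounded at low SNR [10] and for the multi-antenna sum rate [11]. We are not aware of a tight bound on the age gain of optimal NOMA over optimal OMA.

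We obtain such bounds by letting the service rates of [3] range over a Gaussian capacity region. The results are as follows.

- On the downlink, the largest gain with $N$ users and $K$ superposed signals is $K(1-N^{-2/K})$, up to an absolute additive constant. With an SNR cap $\Gamma\ge e-1$, the quantity $N^2$ is replaced by $\min\{N^2,\ln(1+\Gamma)\}$ (Theorem 1).
- Under an SNR cap, the supremum of the downlink gain over all $N$ and $K$ is an explicit integral (Theorem 2).
- An explicit OMA policy, whose shares depend only on the ranking of the SNRs, is within a factor $2\ln N+O(1)$ of every downlink NOMA policy. Constant-rate NOMA attains asymptotically only half of the largest gain (Theorem 3).
- On the uplink with individual peak powers, the leading term is the same as on the downlink if all SNRs are at least $\sqrt e-1$, or about $-1.88$ dB. For a lower SNR floor and $K=N$, the constant in front of $\ln N$ is larger (Theorem 4).

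The logarithm has a simple cause. On the downlink, a large spectral efficiency factor requires users whose rates differ by many orders of magnitude. However, all users that are $N^2$ times faster than the slowest one can be served orthogonally at little cost in total age. Only a range $N^2$ of rates is therefore useful to NOMA.

Section II gives the model. Section III states and proves the results, Section IV evaluates them numerically, and Section V concludes.

## II. System Model

Consider $N$ users with fixed SNRs $0<\gamma_1\le\dots\le\gamma_N$. The interference-free rate of user $k$ is $\mu_k=\ln(1+\gamma_k)$. We use the standard capacity regions [12, Ch. 6]. On the downlink, $\mathcal C$ consists of the vectors $\boldsymbol r\ge0$ such that

$$
r_k\le\ln\frac{1+\gamma_kz_{k-1}}{1+\gamma_kz_k}=\int_{z_k}^{z_{k-1}}\frac{dz}{z+1/\gamma_k}\tag{1}
$$

for some $1=z_0\ge z_1\ge\dots\ge z_N\ge0$. Here $z_{k-1}-z_k$ is the power fraction of user $k$. On the uplink, $\mathcal C$ consists of the vectors $\boldsymbol r\ge0$ such that

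$$
\sum_{k\in S}r_k\le\ln\Big(1+\sum_{k\in S}\gamma_k\Big)\quad\text{for every set } S \text{ of users}.\tag{2}
$$

Let $S$ contain $i$ users whose interference-free rates are at most $\nu$. Bounding each SNR by $e^\nu-1$ in (1) and (2) gives

$$
\sum_{k\in S}r_k\le\begin{cases}\nu&\text{on the downlink},\\ \nu+\ln i&\text{on the uplink}.\end{cases}\tag{3}
$$

Let $\mathcal R_K$ be the convex hull of the points of $\mathcal C$ with at most $K$ nonzero entries. This is the region of NOMA with at most $K$ users on each orthogonal block. OMA is the case $K=1$:

$$
\mathcal R_1=\Big\{\boldsymbol r\ge0:\ \sum_k r_k/\mu_k\le1\Big\}.
$$

Thus an OMA user with a *share* $\delta$ of the channel has rate $\delta\mu_k$, as in the time-sharing region of [3]. In particular, users do not save up power while silent. We call $\sum_k r_k/\mu_k$ the *spectral efficiency factor* of $\boldsymbol r$. It equals $\alpha$ for the rates $r_k=\alpha\mu_k/2$ considered in [3].

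Packets arrive to the users as independent Poisson processes of rates $\lambda_k\in(0,\infty]$, where $\lambda_k=\infty$ means that a fresh packet is always available. Each user keeps only its newest packet. Packet lengths are exponential with unit mean.

A *$K$-policy* chooses $\boldsymbol r(t)\in\mathcal R_K$ from the past arrivals, the past service completions and private randomness. Completions of user $k$ occur with intensity $r_k(t)$. Concretely, each point $t$ of an independent Poisson process of rate $\mu_k$ becomes a completion with probability $r_k(t)/\mu_k$. A completion delivers the newest packet, and has no effect if that packet was already delivered. Both schemes of [3], with rates in $\mathcal C$, are policies of this kind.

Let $U_k(t)$ be the time stamp of the last delivered packet of user $k$, with $U_k(0)=0$. The age is $\Delta_k(t)=t-U_k(t)$, and

$$
\overline\Delta_k=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[\Delta_k(t)]\,dt,\qquad \overline\Delta=\sum_k\overline\Delta_k .
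$$

Let $\overline\Delta^*_K$ be the infimum of $\overline\Delta$ over all $K$-policies. The *gain* of NOMA in a given network is $\overline\Delta^*_1/\overline\Delta^*_K$. We study two suprema of the gain, each taken over networks with at most $N$ users and arbitrary arrival rates:

- $G_{\rm DL}(N,K,\Gamma)$, over downlinks whose SNRs are at most $\Gamma\in(0,\infty]$;
- $G_{\rm UL}(N,K,\gamma_0)$, over uplinks whose SNRs are at least $\gamma_0>0$.

## III. Theoretical Analysis

### A. Relating Rates to Ages

We begin with two standard facts. The first contains the preemptive-queue formula of [13] and the saturated formulas of [3]. Parts (b) and (c) of the second are the continuous-time form of the lower bound in [2].

**Lemma 1.** *Suppose that $n$ users take turns in cyclic order, each served at a constant rate of at least $R$ until its next completion, regardless of the arrivals. Then each of them has*

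$$
\overline\Delta_k\le\frac1{\lambda_k}+\frac{n+1}{2R},
$$

*with equality if all the rates equal $R$.*

*Proof.* Let $t_i\le1/R$ be the mean turn lengths. The gaps between completions of a user are i.i.d., with mean $\sum t_i$ and variance $\sum t_i^2$. The average time since its last completion is therefore

$$
\frac12\Big(\sum t_i+\frac{\sum t_i^2}{\sum t_i}\Big)\le\frac{n+1}{2R}.
$$

To this we add the age of the newest packet at that completion. Completions are independent of arrivals, and the newest packet at time $t$ has mean age $(1-e^{-\lambda_kt})/\lambda_k$, which tends to $1/\lambda_k$. ∎

We call this discipline *round robin*.

**Lemma 2.**

*(a) Every policy has $\overline\Delta_k\ge1/\lambda_k+1/\mu_k$ for all $k$.*

*(b) For every $K$-policy there is $\bar{\boldsymbol r}\in\mathcal R_K$ such that $\overline\Delta_k\ge1/(2\bar r_k)$ for all $k$.*

*(c) $\overline\Delta_1^*\ge\frac12\big(\sum_k\mu_k^{-1/2}\big)^2$.*

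*Proof.* Turning every point of the underlying Poisson process into a completion can only lower the age. Lemma 1 with $n=1$ then gives (a).

For (b), let $C_k(T)$ count the completions in $[0,T]$. They cut this interval into $C_k(T)+1$ pieces, so $\int_0^T\Delta_k\,dt\ge T^2/(2C_k(T)+2)$. By Jensen's inequality,

$$
\frac1T\int_0^T\mathbb E[\Delta_k(t)]\,dt\ge\frac{T}{2\,\mathbb E[C_k(T)]+2}.
$$

The vector $\mathbb E[\boldsymbol C(T)]/T=\frac1T\int_0^T\mathbb E[\boldsymbol r(t)]\,dt$ lies in the compact convex set $\mathcal R_K$. Take $\bar{\boldsymbol r}$ to be one of its limit points.

Part (c) follows from (b), the constraint $\sum\bar r_k/\mu_k\le1$ and the Cauchy–Schwarz inequality. ∎

The next lemma lets OMA imitate any NOMA policy in slow motion. It allows us to compare the two optima without computing either.

**Lemma 3.** *Let $\pi$ be a $K$-policy, and let $W$ be a set of users such that $\sum_{k\in W}r_k/\mu_k\le\alpha$ on $\mathcal R_K$. For any $\beta\ge\max\{1,\alpha\}$, OMA can serve $W$ within a share $\alpha/\beta$ so that each user of $W$ has at most $\beta$ times its average age under $\pi$.*

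*Proof.* Mark each arrival of a user in $W$ independently with probability $1/\beta$. No marking is needed if $\lambda_k=\infty$. Run $\pi$ on a virtual network whose clock reads $t/\beta$ at real time $t$. For users in $W$, the virtual arrivals are the marked arrivals and the virtual completions are the real completions. The other users are simulated with private randomness.

When $\pi$ chooses $\boldsymbol r$, serve each $k\in W$ at the real rate $r_k/\beta$. This takes a share of at most $\alpha/\beta$. On the virtual clock, arrivals have rate $\lambda_k$ and completions have intensity $r_k$. Hence the virtual network has the law of the original network under $\pi$.

A real completion delivers a packet at least as recent as the newest marked one. So $\Delta_k^{\rm real}(t)\le\beta\,\Delta_k^{\rm virtual}(t/\beta)$, and averaging gives the claim. ∎

OMA policies for disjoint sets of users can run side by side when their shares sum to at most one.

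In the other direction, a spectral efficiency factor can be turned into an age gain by replicating users in the right proportions.

**Lemma 4.** *Suppose that $J\le K$ users with interference-free rates $\nu_1,\dots,\nu_J$ can be served simultaneously at rates $d_j\nu_j>0$. For every $N$, some network of at most $N$ copies of these users has gain at least*

$$
\sum_jd_j-\frac1N\Big(\sum_jd_j\sqrt{\nu_j}\Big)\Big(\sum_j\frac1{\sqrt{\nu_j}}\Big).\tag{4}
$$

*Proof.* Put $c=N/\sum_jd_j\sqrt{\nu_j}$, $x_j=cd_j\sqrt{\nu_j}$ and $n_j=\lfloor x_j\rfloor$. Then $\sum n_j\le N$, and (4) equals $\sum_jd_j(1-1/x_j)$. If all $n_j$ vanish, this is negative and there is nothing to prove.

Otherwise, take $n_j$ copies of user $j$, all with infinite arrival rate. For all $j$ in parallel, serve the copies of user $j$ in round robin at rate $d_j\nu_j$. This is a $K$-policy. Lemmas 1 and 2(c) give $\overline\Delta_K^*\le B/2$ and $\overline\Delta_1^*\ge A^2/2$, where

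$$
A=\sum_j\frac{n_j}{\sqrt{\nu_j}}=c\sum_jd_j\frac{n_j}{x_j},\qquad
B=\sum_j\frac{n_j(n_j+1)}{d_j\nu_j}=c^2\sum_jd_j\frac{n_j(n_j+1)}{x_j^2}.
$$

The gain is therefore at least

$$
\frac{A^2}B\ge\frac{2A}c-\frac B{c^2}=\sum_jd_j\Big(1-\frac{(x_j-n_j)^2+n_j}{x_j^2}\Big).
$$

Since $0\le x_j-n_j<1$, we have $(x_j-n_j)^2+n_j\le x_j$, which proves (4). ∎

It remains to find the spectral efficiency factor that a given range of rates allows. For $L\ge0$, define

$$
\psi_K(L)=K(1-e^{-L/K})=\int_0^Le^{-y/K}\,dy .
$$

This function is nondecreasing in $K$ and $L$, and is 1-Lipschitz in $L$. With $\psi_0=0$, it also satisfies, for $K\ge1$,

$$
L-\frac{L^2}{2K}\le\psi_K(L)\le L,\qquad \psi_K(L)\le1+\psi_{K-1}(L).\tag{5}
$$

**Lemma 5.** *Let the interference-free rates of the users in $W$ be within a factor $\rho\ge1$ of each other. On the downlink, every $\boldsymbol r\in\mathcal R_K$ satisfies*

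$$
\sum_{k\in W}\frac{r_k}{\mu_k}\le1+\psi_K(\ln\rho).
$$

*On the uplink, the same holds after adding $\sum_i\mu_i^{-1}\ln\frac i{i-1}$ to the right side, the sum being over the users $i$ with $2\le i\le K$.*

*Proof.* By linearity, we may assume that $\boldsymbol r\in\mathcal C$ has at most $K$ nonzero entries. Let the active users in $W$ have interference-free rates $\nu_1\le\dots\le\nu_m$, and let $S_i$ be the sum of the service rates of the first $i$ of them. Then

$$
\sum_{k\in W}\frac{r_k}{\mu_k}=\sum_{i<m}S_i\Big(\frac1{\nu_i}-\frac1{\nu_{i+1}}\Big)+\frac{S_m}{\nu_m},
$$

which is nondecreasing in each $S_i$. On the downlink, $S_i\le\nu_i$ by (3). Concavity of $1-e^{-y}$ then bounds the sum by

$$
1+\sum_{i=2}^m\Big(1-\frac{\nu_{i-1}}{\nu_i}\Big)\le1+\psi_{m-1}\Big(\ln\frac{\nu_m}{\nu_1}\Big)\le1+\psi_K(\ln\rho).
$$

On the uplink, $S_i\le\nu_i+\ln i$. This adds $\sum_{i=2}^m\nu_i^{-1}\ln\frac i{i-1}$, and $\nu_i\ge\mu_i$. ∎

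The concavity step is tight for geometrically spaced rates. The following construction spreads out the lowest rates further, which keeps the second term of (4) bounded.

**Lemma 6.** *For $K\ge1$ and $\rho\ge1$, there are $1\le J\le K$ and numbers $0=\nu_0<\nu_1<\dots<\nu_J\le\rho$, with consecutive gaps at least $1$, such that $d_j=(\nu_j-\nu_{j-1}-\ln2)/\nu_j$ satisfy*

$$
\sum_{j=1}^Jd_j\ge\psi_K(\ln\rho)-8.4,\qquad\sum_{j=1}^Jd_j\sqrt{\nu_j}\le2\sqrt\rho,\qquad\sum_{j=1}^J\frac1{\sqrt{\nu_j}}\le2.7 .
$$

*Proof.* Put $L=\ln\rho$ and $J=\min\{K,\lfloor\rho^{1/3}\rfloor\}$. If $J<K$, then $L<3\ln(J+1)$, and (5) gives

$$
\psi_K(L)-\psi_J(L)\le\frac{9\ln^2(J+1)}{2J}<3 .
$$

For the first inequality of the lemma, it thus suffices to show $\sum d_j\ge\psi_J(L)-5.4$. If $J=1$, the choice $\nu_1=1$ satisfies all three inequalities.

For $J\ge2$, set

$$
h=\frac{L-3\ln J}{J-1}\ge0,\qquad\nu_j=j^3e^{(j-1)h}.
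$$

Then $\nu_1=1$, $\nu_J=\rho$, and the gaps are at least $1$. For $2\le j\le J$, let $y_j=\ln(\nu_j/\nu_{j-1})=h+3\ln\frac j{j-1}$. The mean of these numbers is $\bar y=L/(J-1)$, and

$$
\sum_{j\ge2}(y_j-\bar y)^2\le\sum_{j\ge2}(y_j-h)^2\le\sum_{j\ge2}\frac9{j(j-1)}\le9 .
$$

The second derivative of $1-e^{-y}$ is at least $-1$ for $y\ge0$. Expanding around $\bar y$, and using $\nu_j\ge j^3$ and (5), we get

$$
\sum_jd_j\ge1+\psi_{J-1}(L)-\frac92-\zeta(3)\ln2\ge\psi_J(L)-5.4 .
$$

Finally, $d_j\sqrt{\nu_j}\le(\nu_j-\nu_{j-1})/\sqrt{\nu_j}\le2(\sqrt{\nu_j}-\sqrt{\nu_{j-1}})$, and $\sum\nu_j^{-1/2}\le\zeta(3/2)<2.7$. ∎

### B. Downlink Scenario

We can now state the main result.

**Theorem 1.** *Let $N,K\ge1$, $\Gamma\in[e-1,\infty]$ and $\rho=\min\{N^2,\ln(1+\Gamma)\}$. Then*

$$
K(1-\rho^{-1/K})-14\ \le\ G_{\rm DL}(N,K,\Gamma)\ \le\ K(1-\rho^{-1/K})+4 .
$$

*In particular, $G_{\rm DL}(N,N,\infty)=2\ln N+O(1)$.*

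*Proof.* Note that $K(1-\rho^{-1/K})=\psi_K(\ln\rho)$.

*Upper bound when $\rho=N^2$.* Fix a network and a $K$-policy $\pi$. Put $\alpha=1+\psi_K(\ln\rho)$ and $\beta=\alpha+3$. We divide the channel into three parts.

1. The users $k\ge2$ with $\mu_k\le N^2\mu_1$ receive a share $\alpha/\beta$. By Lemmas 3 and 5, they can be served so that each has at most $\beta$ times its average age under $\pi$.
2. User 1 is served constantly with a share $2/\beta$. Its average age is $1/\lambda_1+\beta/(2\mu_1)$.
3. The set $S$ of users with $\mu_k>N^2\mu_1$ is served in round robin with a share $1/\beta$. Since $|S|(|S|+1)\le N^2$, Lemma 1 bounds its total age by $\sum_{k\in S}1/\lambda_k+\beta/(2\mu_1)$.

The shares sum to one. The users of $S\cup\{1\}$ have total age at most $\sum_{k\in S\cup\{1\}}1/\lambda_k+\beta/\mu_1$. By Lemma 2(a), this is at most $\beta$ times their total age under $\pi$. As $\pi$ was arbitrary, the gain is at most $\beta=\psi_K(\ln\rho)+4$.

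*Upper bound when $\rho=\ln(1+\Gamma)$.* A user with $\mu_k\le1$ has $\gamma_k/\mu_k\le e-1$, and (1) gives $r_k\le\gamma_k(z_{k-1}-z_k)$. Together, such users contribute at most $e-1$ to $\sum r_k/\mu_k$. The other users have rates in $(1,\rho]$, so Lemma 5 bounds their contribution by $1+\psi_K(\ln\rho)$. Lemma 3, applied to all users with $\beta=\alpha=e+\psi_K(\ln\rho)$, gives the bound.

*Lower bound.* Take users with interference-free rates $\nu_1,\dots,\nu_J$, where $\nu_0=0$ and $\nu_j-\nu_{j-1}\ge1$. Choose $z_j=e^{-\nu_j}$ in (1). Then $1+\gamma_jz_{j-1}\ge e^{\nu_j-\nu_{j-1}}$ and $1+\gamma_jz_j\le2$, so the rates

$$
r_j=\nu_j-\nu_{j-1}-\ln2\tag{6}
$$

are simultaneously achievable. Now use the numbers of Lemma 6. Their SNRs are at most $\Gamma$, because $\nu_J\le\rho$. Since $\sqrt\rho\le N$, Lemma 4 yields a gain of at least

$$
\psi_K(\ln\rho)-8.4-\frac{5.4\sqrt\rho}N\ge\psi_K(\ln\rho)-14 .
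$$

The last assertion of the theorem follows from (5). ∎

For bounded $K$ or bounded SNR, the additive constants in Theorem 1 matter. In these cases the limit for many users can be found exactly. Let $\alpha_K(\Gamma)$ be the supremum of the spectral efficiency factor over all downlinks with at most $K$ users and SNRs at most $\Gamma$.

**Theorem 2.** *For fixed $K$ and $\Gamma$, the gain $G_{\rm DL}(N,K,\Gamma)$ is nondecreasing in $N$ and tends to $\alpha_K(\Gamma)$. Moreover, $\alpha_K(\infty)=K$, and for finite $\Gamma$,*

$$
\sup_{N,K}G_{\rm DL}(N,K,\Gamma)=\Phi(\Gamma):=1+\int_0^{\ln(1+\Gamma)}\frac{u(x)-1-\ln u(x)}{x^2}\,dx,\tag{7}
$$

*where $u(x)=x/(1-e^{-x})$.*

*Proof.* Monotonicity holds by definition, and Lemma 3 gives $G_{\rm DL}(N,K,\Gamma)\le\alpha_K(\Gamma)$. For a fixed rate vector, the second term of (4) vanishes as $N\to\infty$. This proves the limit.

Clearly $\alpha_K(\infty)\le K$. Taking $\nu_j=q^j$ in (6) and letting $q\to\infty$ gives equality.

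It remains to compute $\sup_K\alpha_K(\Gamma)$. We assign each power level to the user that profits most from it, as in Tse's marginal utility method [14]. Let $M=\ln(1+\Gamma)$ and $f(x)=x/(e^x-1)$, with $f(0)=1$. By (1),

$$
\sum_k\frac{r_k}{\mu_k}\le\sum_k\int_{z_k}^{z_{k-1}}\frac{dz}{f(\mu_k)+z\mu_k}\le I:=\int_0^1\max_{0\le x\le M}\frac1{f(x)+zx}\,dz .
$$

The first inequality is an equality when (1) is tight for all users.

The function $f$ is decreasing and strictly convex, with $f'(0)=-1/2$. The maximizer $x(z)$ is therefore unique, continuous and nonincreasing in $z$. Take $K$ users with $z_k=1-k/K$ and $\mu_k=\max\{x(z_k),M/K\}$. These rates are correctly ordered, and by uniform continuity the middle sum tends to $I$ as $K\to\infty$. Hence $\sup_K\alpha_K(\Gamma)=I$.

As a function of $x$, the quantity $1/(f(x)+zx)$ starts at $1$, increases while $z<-f'(x)$, and decreases afterwards. Writing its maximum as $1$ plus the integral of the positive part of its derivative, and exchanging the integrals, we get

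$$
I=1+\int_0^M\int_0^{-f'(x)}\frac{-f'(x)-z}{(f(x)+zx)^2}\,dz\,dx .
$$

Substitute $y=1+zx/f(x)$, and note that $1-xf'(x)/f(x)=u(x)$. The inner integral becomes

$$
\frac1{x^2}\int_1^{u(x)}\frac{u(x)-y}{y^2}\,dy=\frac{u(x)-1-\ln u(x)}{x^2}.
$$

This proves (7). ∎

Together, the two theorems give

$$
G_{\rm DL}(N,K,\infty)=(1+o(1))\,K(1-N^{-2/K})\quad\text{as }N\to\infty,\text{ uniformly in }K.\tag{8}
$$

Indeed, Theorem 2 covers $K\le K_0$ for any fixed $K_0$. For $K>K_0$, Theorem 1 bounds the relative error by $14/\psi_{K_0}(2\ln N)$, which tends to $14/K_0$.

### C. An Explicit OMA Policy

The OMA policy in Theorem 1 depends on the NOMA policy that it imitates. We now give a single explicit policy that works against all of them.

Going from the weakest user to the strongest, form groups of sizes $1,2,3,\dots$. Let $m$ be the number of groups, the last of which may be incomplete. Set

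$$
a_1=4,\qquad a_g=\frac{2g(g+1)}{(g-1)^3}\quad(g\ge2),\qquad\beta=\sum_{g=1}^ma_g .
$$

The *ranked policy* serves group $g$ in round robin with the constant share $a_g/\beta$. Its schedule uses no information about arrivals, and no information about the SNRs other than their order.

**Theorem 3.** *On every downlink with $N$ users and arbitrary arrival rates, the total age of the ranked policy is at most $2\ln N+45$ times that of any policy. It is at most $\ln N+22$ times that of any policy with constant rates. Up to the additive constants, neither factor can be improved by any OMA policy when the SNRs are unrestricted.*

*Proof.* Since $m-1<\sqrt{2N}$,

$$
\beta=4+\sum_{j=1}^{m-1}\Big(\frac2j+\frac6{j^2}+\frac4{j^3}\Big)\le6+\ln(2N)+6\zeta(2)+4\zeta(3)<\ln N+22 .
$$

Let $\nu_g$ be the smallest interference-free rate in group $g$, and let $Q_g$ be the sum of $k/\mu_k$ over that group. Apart from the terms $1/\lambda_k$, Lemma 1 bounds the total age of group $g$ by $\beta g(g+1)/(2a_g\nu_g)$.

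For groups 1 and 2 together, this is at most $\beta/(2\mu_1)=\beta Q_1/2$. For $g\ge3$ it equals $\beta(g-1)^3/(4\nu_g)$. The indices in group $g-1$ sum to at least $(g-1)^3/2$, and the rates there are at most $\nu_g$, so this term is at most $\beta Q_{g-1}/2$. Consequently,

$$
\overline\Delta^{\rm ranked}\le\sum_k\frac1{\lambda_k}+\frac\beta2\sum_k\frac k{\mu_k}.\tag{9}
$$

For any positive $\boldsymbol r\in\mathcal R_N$, (3) and the Cauchy–Schwarz inequality give

$$
\sum_k\frac k{\mu_k}\le\sum_k\frac k{r_1+\dots+r_k}\le\sum_k\frac4{k(k+1)^2}\sum_{j\le k}\frac{j^2}{r_j}\le2\sum_j\frac1{r_j}.\tag{10}
$$

The last step uses $\frac4{k(k+1)^2}\le\frac2{k^2}-\frac2{(k+1)^2}$. The last two steps are the usual proof of Knopp's inequality for harmonic means [15].

By (9) and (10),

$$
\overline\Delta^{\rm ranked}\le\sum_k\frac1{\lambda_k}+\beta\sum_k\frac1{r_k}.
$$

The policy with constant rates $\boldsymbol r$ has total age $\sum(1/\lambda_k+1/r_k)$, which gives the factor $\beta$. For a general policy, take $\boldsymbol r=\bar{\boldsymbol r}$. Lemma 2(a) and (b) then give the factor $2\beta+1$.

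The first factor is tight by Theorem 1. For the second, take $\mu_k=k^2$ and $\lambda_k=\infty$. By (6), the constant rates $r_k=2k-1-\ln2$ are achievable, and their total age is $\frac12\ln N+O(1)$. By Lemma 2(c), every OMA policy has total age at least $\frac12\ln^2N$. The ratio is at least $\ln N-O(1)$. ∎

The NOMA scheme of [3] has constant rates when $\lambda_k=\infty$. In that regime, its $N$-user version therefore reaches asymptotically half of the largest gain. The other half requires scheduling in addition to superposition.

The ranked policy can also be run with only one active user at each instant. Use frames of length $\tau$, and give group $g$ a fraction $a_g/\beta$ of each frame. Coupling completions through the cumulative air time of each group moves every completion by at most $\tau$. The bound on each user's age then increases by at most $2\tau$.

### D. Uplink Scenario

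On the uplink, simultaneous transmitters also add their powers. This is a second source of gain, and it is strongest for weak users.

**Theorem 4.** *Fix $\gamma_0>0$ and let $\mu_0=\ln(1+\gamma_0)$. As $N\to\infty$, uniformly in $1\le K\le N$,*

$$
G_{\rm UL}(N,K,\gamma_0)=K(1-N^{-2/K})+\Big(\frac1{\mu_0}-2\Big)^{+}\ln K+O(\ln\ln N),
$$

*where $x^+=\max\{x,0\}$ and the implied constant depends only on $\gamma_0$. In particular,*

$$
G_{\rm UL}(N,N,\gamma_0)=\max\{2,1/\mu_0\}\ln N+O(\ln\ln N).
$$

*Proof.* Write $\ell=\ln N$, and let $N$ be large.

*Upper bound.* Fix a network and a $K$-policy $\pi$ with total age $\overline\Delta^\pi$. Let $n\ge1$ be the number of users with $\mu_k\le\ell\mu_1$. By (3), their service rates sum to at most $\ell\mu_1+\ell\le(1+1/\mu_0)\ell\mu_1$. Lemma 2(b) and the Cauchy–Schwarz inequality give

$$
\overline\Delta^\pi\ge\frac{n^2}{2(1+1/\mu_0)\ell\mu_1}.\tag{11}
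$$

Put $\rho=(\ell N/n)^2$ and $W=\{k:\mu_k\le\rho\mu_1\}$. Serve the users outside $W$ in round robin with a share $1/\ell$. By Lemma 1, Lemma 2(a) and (11), their total age is at most

$$
\sum_k\frac1{\lambda_k}+\frac{N^2\ell}{2\rho\mu_1}=\sum_k\frac1{\lambda_k}+\frac{n^2}{2\ell\mu_1}\le\Big(2+\frac1{\mu_0}\Big)\overline\Delta^\pi .
$$

Next let $p=\min\{n,K\}$. In the additional sum of Lemma 5, the users $i\le n$ contribute at most $(\ln p)/\mu_0$. The other users have $\mu_i>\ell\mu_0$ and contribute at most $1/\mu_0$. Lemma 3 thus applies to $W$ with

$$
\alpha=1+\psi_K(\ln\rho)+\frac{1+\ln p}{\mu_0}=O(\ell).
$$

The remaining share $1-1/\ell$ allows $\beta=\alpha/(1-1/\ell)=\alpha+O(1)$. Since $\ln\rho\le2\ell-2\ln p+2\ln\ell$, the gain is at most

$$
\psi_K(2\ell-2\ln p)+\frac{\ln p}{\mu_0}+O(\ln\ell).\tag{12}
$$

If $K\le\ell^2$, then $\ln p=O(\ln\ell)$, and (12) is at most $\psi_K(2\ell)+O(\ln\ell)$. If $K>\ell^2$, then $2\ell\le\psi_K(2\ell)+2$ by (5), and (12) is at most

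$$
\psi_K(2\ell)+(1/\mu_0-2)\ln p+O(\ln\ell).
$$

As $1\le p\le K$, the upper bound follows in both cases.

*Lower bound.* The case $K=1$ is trivial. Otherwise, let $P$ be an integer with $1\le P<K$ and $P\le N/\ell$. Apply Lemma 6 with $K-P$ in place of $K$ and with $\rho=(N/(\ell P))^2$, to obtain $J$, $\nu_j$ and $d_j$. Put $s=\ell^2$. Take $P$ weak users of SNR $\gamma_0$, and $J$ strong users with interference-free rates $s\nu_j$. For large $N$, all these SNRs are at least $\gamma_0$.

Decode the strong users first, from the strongest down. Strong user $j$ then has rate $F_j-F_{j-1}$, where

$$
F_j=\ln\Big(1+P\gamma_0+\sum_{i=1}^j(e^{s\nu_i}-1)\Big).
$$

After their cancellation, each weak user can have rate $F_0/P$, by (2) and concavity of the logarithm.

We claim that $F_j\le s(\nu_j+\ln2)$. For $j=0$ this holds for large $N$, since $F_0=O(\ell)$. If it holds for $j-1$, then $F_{j-1}\le s\nu_j$, so $e^{F_j}\le2e^{s\nu_j}$ and it holds for $j$. Also $F_j\ge s\nu_j$. Hence $F_j-F_{j-1}\ge d_js\nu_j$.

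Apply Lemma 4 to these $P+J\le K$ users, with service rates $F_0/P$ and $d_js\nu_j$. The subtracted term in (4) is at most

$$
\frac1N\Big(\frac{F_0}{\sqrt{\mu_0}}+2\ell\sqrt\rho\Big)\Big(\frac P{\sqrt{\mu_0}}+\frac{2.7}\ell\Big)=O\Big(\frac{\ell\sqrt\rho\,P}N\Big)=O(1).
$$

Since $F_0\ge\ln P+\ln\gamma_0$, we obtain

$$
G_{\rm UL}(N,K,\gamma_0)\ge\frac{\ln P}{\mu_0}+\psi_{K-P}(2\ell-2\ln P)-O(\ln\ell).\tag{13}
$$

If $\mu_0\ge1/2$ or $K\le\ell^2$, choose $P=1$. By (5), the right side of (13) is at least $\psi_K(2\ell)-O(\ln\ell)$, which suffices.

Otherwise, choose $P=\lfloor K/\ell\rfloor$. Then $K-P\ge\ell^2/2$ and $\ln P=\ln K-O(\ln\ell)$. By (5), the right side of (13) is at least

$$
2\ell+(1/\mu_0-2)\ln K-O(\ln\ell),
$$

and $2\ell\ge\psi_K(2\ell)$ completes the proof. ∎

The two sources of gain compete for the same users. Pooling the power of $P$ weak users adds about $(\ln P)/\mu_0$ to the gain, but it shrinks the useful range of rates from $N^2$ to about $(N/P)^2$. The two effects balance at $\mu_0=1/2$, that is, at $\gamma_0=\sqrt e-1$.

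## IV. Numerical Results

Table I evaluates (7) by quadrature. The value $\Phi(\Gamma)$ bounds the downlink gain for every number of users and all arrival rates, and it cannot be lowered.

**Table I. Supremum of the downlink gain, rounded to two decimals**

| SNR cap $\Gamma$ | 0 dB | 10 dB | 20 dB | 30 dB | 40 dB |
|---|---|---|---|---|---|
| $\Phi(\Gamma)$ | 1.09 | 1.29 | 1.53 | 1.74 | 1.92 |

Thus, in this model, no NOMA policy can halve the age of optimally scheduled OMA on a downlink whose SNRs are at most 40 dB.

Much of the available gain is already reached by superposing two users, as in [3]. Take 23 users at 0 dB and 77 users at 30 dB, all with $\lambda_k=\infty$. Serve the two classes in parallel, each in round robin, and give 20% of the power to the strong class. The service rates are $\ln(5/3)$ and $\ln201$, so Lemma 1 gives a total age below $1107$. By Lemma 2(c), every OMA policy has total age above $1619$. The gain therefore exceeds $1.46$, against the limit of $1.74$.

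Without an SNR cap, the spectral efficiency factor of $1000$ downlink users can approach $1000$, while Theorem 1 keeps their age gain below $18$. By (8), superposing about $2\ln N$ users asymptotically yields a fraction $1-1/e$ of the largest gain, and superposing about $10\ln N$ users yields more than 90% of it. Coming within a constant of $2\ln N$ requires $\ln(1+\Gamma)$ to be at least of order $N^2$, so Table I is the relevant bound at practical SNRs.

## V. Conclusion

We determined how far NOMA can lower the unweighted total average AoI below that of optimal time-sharing OMA, in the exponential-service model of [3] on single-antenna Gaussian channels with fixed SNRs. On the downlink, the largest gain is $K(1-N^{-2/K})$ up to an additive constant, and under an SNR cap its supremum is exactly $\Phi(\Gamma)$. On the uplink with individual peak powers and a fixed SNR floor, the largest gain is also logarithmic in $N$, and its leading constant changes at the floor $\sqrt e-1$. The exact gain for a fixed small number of users, including $N=2$, remains open.

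## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, 2018.

[3] A. Maatouk, M. Assaad, and A. Ephremides, "Minimizing the age of information: NOMA or OMA?" arXiv:1901.03020, 2019.

[4] Q. Wang, H. Chen, C. Zhao, Y. Li, P. Popovski, and B. Vucetic, "Optimizing information freshness via multiuser scheduling with adaptive NOMA/OMA," arXiv:2007.04072, 2020.

[5] J. Wang and D. Qiao, "How to minimize the weighted sum AoI in multi-source status update systems: OMA or NOMA?" arXiv:2205.03143, 2022.

[6] Z. Ding, R. Schober, and H. V. Poor, "Age of information: Can CR-NOMA help?" arXiv:2209.09562, 2022.

[7] Z. Ding, R. Schober, and H. V. Poor, "Impact of NOMA on age of information: A grant-free transmission perspective," arXiv:2211.13773, 2022.

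[8] G. Karevvanavar, H. Pable, O. Patil, R. V. Bhat, and N. Pappas, "Version age of information minimization over fading broadcast channels," arXiv:2311.09975, 2023.

[9] G. Karevvanavar, R. V. Bhat, and N. Pappas, "Version AoI optimization under power and general distortion constraints in uplink NOMA," arXiv:2603.28631, 2026.

[10] R. J. McEliece, E. C. Posner, and L. Swanson, "A note on the wideband Gaussian broadcast channel," *TDA Progress Report* 42-84, pp. 60–65, 1986.

[11] N. Jindal and A. Goldsmith, "Dirty-paper coding versus TDMA for MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 5, 2005.

[12] D. Tse and P. Viswanath, *Fundamentals of Wireless Communication*. Cambridge University Press, 2005.

[13] S. Kaul, R. Yates, and M. Gruteser, "Status updates through queues," in *Proc. CISS*, 2012.

[14] D. Tse, "Optimal power allocation over parallel Gaussian broadcast channels," in *Proc. IEEE ISIT*, 1997.

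[15] K. Knopp, "Über Reihen mit positiven Gliedern," *J. London Math. Soc.*, vol. 3, 1928.
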